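# Block subentropy: the information guaranteed by joint measurements at prescribed letter frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subentropy of a density matrix $\rho$ is the least accessible information of a pure-state ensemble with mean $\rho$. Nichols and Wootters asked what replaces it when the sender forms words of $m$ letters, keeping the letter frequencies of the ensemble, and the receiver applies the same joint measurement to each word. We give an explicit spectral formula for this guaranteed rate in every finite dimension $d$. Its error is at most a universal constant, plus a term proportional to the weight of the eigenvalues within a factor $\mathrm{polylog}(md)$ of $1/m$. Up to a universal additive constant, the Nichols–Wootters entropy $\mathsf R_\alpha$ is a lower bound for all states exactly when $\alpha\gtrsim m^{-1/2}$. This refutes their suggested choice $\alpha=e^{-c(m-1)}$ and identifies the correct scale. For the maximally mixed state, up to $o(\log d)$, the guaranteed rate is $\frac12\log m$ when $m\ll d/\log d$ and jumps to $\log d$ when $m\gg d/\log d$. As an application, for large $m$ the Scrooge ensemble need not be the stingiest, and the guaranteed rate is neither Schur concave nor subadditive.

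## 1 Introduction

How much information can a pure-state ensemble withhold from a receiver who measures $m$ letters at a time? We answer this question to within a universal additive constant, when the letter frequencies are prescribed and the spectrum of the average state avoids a polylogarithmic window around $1/m$. For other spectra we bound the additional error explicitly.

The two extreme cases are well understood. Jozsa, Robb and Wootters [1] showed that a single letter always yields at least the subentropy $\mathsf Q(\rho)$, and that the Scrooge ensemble yields no more. Hausladen, Jozsa, Schumacher, Westmoreland and Wootters [2] showed that long words over a fixed finite ensemble yield the von Neumann entropy $\mathsf S(\rho)$ per letter. The gap can be large, since $\mathsf Q<0.43$ in every dimension while $\mathsf S$ can equal $\log d$.

Nichols and Wootters [3] introduced entropies $\mathsf S_k^{(d)}$, and their binomial mixtures $\mathsf R_\alpha$, which lie between $\mathsf Q$ and $\mathsf S$. They asked whether these have a physical meaning. Their speculation [3, Section 7] was that $\mathsf R_\alpha(\rho)$ bounds from below the rate attainable with words of length $m$, perhaps with $\alpha=e^{-c(m-1)}$. Zhang, Zhang and Ma [4] recently proved that the family is subadditive, and identified each $\mathsf S_k^{(d)}$ with the capacity of a specified random detector. Their decoder has unbounded block length, so the question about length $m$ remained open.

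Joint measurements are known to help when letters are correlated [5, 6], and not when they are independent [7]. Chung, Guha and Zheng [8] bound the gain at finite length for a fixed channel whose input distribution may be chosen freely. A code of that kind has at most about $d^m$ words, so it cannot reproduce the frequencies of a much richer ensemble. To our knowledge, the guaranteed rate was previously known only to lie between $\mathsf Q(\rho)$ and $\mathsf S(\rho)$.

Our first result is the spectral formula of Theorem 3.1. It shows that eigenvalues above and below $1/m$ are used in different ways, and that the two uses compete. When all eigenvalues are sufficiently small, the rate is $\frac12\log m+O(1)$. The second result, Theorem 3.2, answers the Nichols–Wootters question: $\mathsf R_{1/\sqrt m}$ is a lower bound up to a universal constant, and the scale $m^{-1/2}$ is optimal. The third, Theorem 3.4, locates a jump at $m\asymp d/\log d$ for the maximally mixed state.

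The lower bounds come from drawing a few letters at random and encoding the message in the pattern in which they repeat. This follows the idea of communication without a shared reference frame [9], and the decoder is in the spirit of Hayashi's universal code [10]. The estimates in [10] depend on $d$, whereas we need estimates that do not. The upper bounds use a sparse random ensemble, as in information locking [11]. Here the sender may correlate the letters after seeing both the ensemble and the measurement. We show that, for this ensemble, such correlations achieve essentially no more than repetition does.

Section 2 fixes the definitions. Section 3 states the main results, and Section 4 applies them to the structural properties of the guaranteed rate. Section 5 contains the proofs, and Section 6 lists open questions.

## 2 Preliminaries

### 2.1 Notation and the entropy families

Logarithms are natural, $\log_+=\max(\log,0)$, and $m,d\geqslant2$. The letter $C$ and the symbol $O(1)$ refer to universal constants, whose values may change. A state $\rho$ on $\mathbb C^d$ has eigenvalues $\lambda_1\geqslant\dots\geqslant\lambda_d$ and eigenvectors $|i\rangle$.

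The subentropy is $\mathsf Q(\rho)=-\sum_i\lambda_i^d\log\lambda_i/\prod_{j\ne i}(\lambda_i-\lambda_j)$, extended by continuity. It satisfies $0\leqslant\mathsf Q\leqslant1-\gamma$, where $\gamma$ is Euler's constant [1]. Put $p_{\mathcal I}=\sum_{i\in\mathcal I}\lambda_i$. In the form given in [4, Appendix A.4] and [3, Eq. (45)], the Nichols–Wootters entropies are

$$
\mathsf S_k^{(d)}(\rho)=\binom{d-1}{k-1}^{-1}\sum_{|\mathcal I|=k}p_{\mathcal I}\big(\mathsf Q(\lambda_{\mathcal I}/p_{\mathcal I})-\log p_{\mathcal I}\big),\qquad
\mathsf R_\alpha=\sum_{k=1}^d\binom{d-1}{k-1}\alpha^{k-1}(1-\alpha)^{d-k}\,\mathsf S_k^{(d)}.\tag{2.1}
$$

Thus $\mathsf R_0=\mathsf S$ and $\mathsf R_1=\mathsf Q$. For $0\leqslant A\leqslant\mathbf 1$ with eigenvalues $\mu_i$, define the truncated entropy

$$\mathsf T_n(A)=\sum_i\mu_i\log\min(1/\mu_i,\,n).$$

**Lemma 2.1.** *For every state, $0<\alpha\leqslant1$ and $2\leqslant k\leqslant d$,*
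$$|\mathsf R_\alpha-\mathsf T_{1/\alpha}|\leqslant3,\qquad|\mathsf S_k^{(d)}-\mathsf T_{(d-1)/(k-1)}|\leqslant3.$$

The proof is in Appendix A.

### 2.2 Words with prescribed frequencies

An *ensemble* $\mathcal E$ is a Borel probability measure on the unit vectors of $\mathbb C^d$, and its *mean* is $\mathbb E\,\psi\psi^\dagger$. A random word $X=(\psi_1,\dots,\psi_m)$ *respects* $\mathcal E$ if the average of its $m$ marginal laws is $\mathcal E$. The letters may be correlated in any way.

**Definition 2.2 (Block subentropy).** Let $Y$ be the outcome of a finite POVM applied to $\Psi_X=\psi_1\otimes\dots\otimes\psi_m$. Define

$$I_m(\mathcal E)=\frac1m\sup I(X:Y),\qquad \mathsf Q^{[m]}(\rho)=\inf_{\mathcal E\text{ with mean }\rho}I_m(\mathcal E).$$

The supremum is over all POVMs and all words respecting $\mathcal E$.

This formalizes the quantity $I_m$ described in [3, Section 7]. The same measurement is used on every word, so $I_1$ is the accessible information and $\mathsf Q^{[1]}=\mathsf Q$. Holevo's bound gives $\mathsf Q^{[m]}\leqslant\mathsf S$. Appending zero eigenvalues does not change $\mathsf Q^{[m]}$.

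### 2.3 Standard tools

**(T1)** Given operators $0\leqslant T_a\leqslant\mathbf 1$, there is a POVM with $\mathbf 1-M_a\leqslant2(\mathbf 1-T_a)+4\sum_{a'\ne a}T_{a'}$ [12].

**(T2)** Suppose a function of $n$ independent variables changes by at most $c$ when one variable changes. Then each one-sided deviation by $u$ from its mean has probability at most $e^{-2u^2/(nc^2)}$. If $V$ takes values in an interval of length $\omega$, then $\log\mathbb Ee^{sV}\leqslant s\mathbb EV+s^2\omega^2/8$ [13].

**(T3)** A $b$-Lipschitz function $f$ of a standard complex Gaussian vector satisfies $\mathbb Ee^{s(f-\mathbb Ef)}\leqslant e^{s^2b^2/4}$. Its variance is at most $b^2/2$, and each tail at distance $u$ is at most $e^{-u^2/b^2}$ [13].

**(T4)** A Hilbert-space-valued polynomial $P$ of degree at most $m$ in Gaussian variables satisfies $\mathbb E\|P\|^4\leqslant9^m(\mathbb E\|P\|^2)^2$ [14, Chapter 5].

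**(T5)** Let $f$ be a bounded analytic function on the strip $0\leqslant\operatorname{Re}z\leqslant1$, whose values are Hilbert-space-valued functions on a finite measure space. If $1/p=(1-\theta)/2+\theta/4$ with $0<\theta<1$, then [15, Chapter 5]
$$\|f(\theta)\|_{L^p}\leqslant\sup_{\operatorname{Re}z=0}\|f(z)\|_{L^2}^{1-\theta}\,\sup_{\operatorname{Re}z=1}\|f(z)\|_{L^4}^{\theta}.$$

**(T6)** For a partition $\nu$ of $\ell$, let $f^\nu$ be the dimension of the corresponding irreducible representation of the symmetric group, and let $\Lambda^\nu$ be its isotypic projector on an $\ell$-fold tensor power. Then $\operatorname{Tr}\Lambda^\nu B^{\otimes\ell}=f^\nu s_\nu(B)$, where $s_\nu$ is the Schur polynomial. If $B\geqslant0$ has eigenvalues $\mu_i$ and $0\leqslant z\|B\|^2<1$, then $\sum_\nu z^{|\nu|}s_\nu(B)^2=\prod_{i,j}(1-z\mu_i\mu_j)^{-1}$ [16].

## 3 Main results

### 3.1 A spectral formula

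Put $L=\log(3md)$ and define

$$
\Phi_m(\rho)=\max_{\sqrt m\leqslant n\leqslant m}\Big\{\sum_{\lambda_i\geqslant1/m}\lambda_i\log\min(1/\lambda_i,n)+\log\frac mn\sum_{\lambda_i<1/m}\lambda_i\Big\},
$$

$$
\Delta_m(\rho)=\sum_{1/(mL^5)\leqslant\lambda_i<L/m}\lambda_i .
$$

**Theorem 3.1 (Block subentropy).** *For all $m,d\geqslant2$ and every state $\rho$ on $\mathbb C^d$,*

$$\big|\mathsf Q^{[m]}(\rho)-\Phi_m(\rho)\big|\leqslant C+\Delta_m(\rho)\log(mL^5).$$

*In particular, $\mathsf Q^{[m]}(\rho)=\frac12\log m+O(1)$ whenever $\lambda_1<1/(mL^5)$.*

The parameter $n$ is the number of distinct letters in a word. Large eigenvalues reward many distinct letters, while small eigenvalues reward many repetitions of each.

### 3.2 The Nichols–Wootters question

**Theorem 3.2 (The optimal member of the family).** *For all $m,d\geqslant2$ and every state $\rho$ on $\mathbb C^d$,*

$$\mathsf R_{1/\sqrt m}(\rho)-C\leqslant\mathsf Q^{[m]}(\rho)\leqslant\mathsf R_{1/m}(\rho)+6\log L+C.\tag{3.1}$$

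*The lower bound also holds for $\mathsf S_k^{(d)}$ whenever $k-1\geqslant(d-1)/\sqrt m$. Moreover, uniformly in $m$ and $0<\alpha\leqslant1$,*

$$\sup_{d,\rho}\big[\mathsf R_\alpha(\rho)-\mathsf Q^{[m]}(\rho)\big]=\log_+\frac1{\alpha\sqrt m}+O(1).\tag{3.2}$$

With $\alpha=e^{-c(m-1)}$, the proposed bound therefore fails by an amount that grows linearly in $m$. The additive constant in the lower bound cannot be dropped, whatever $\alpha<1$ is chosen.

**Proposition 3.3.** *For every $m$ and every $\alpha<1$, some qubit state satisfies $\mathsf Q^{[m]}(\rho)<\mathsf R_\alpha(\rho)$.*

### 3.3 A jump for the maximally mixed state

**Theorem 3.4 (Critical block length).** *Let $d\to\infty$ and $m=m(d)\geqslant2$. Then*

$$
\mathsf Q^{[m]}(\mathbf 1/d)=\begin{cases}\frac12\log m+o(\log d),& (m\log d)/d\to0,\\[2pt] \log d-o(\log d),&(m\log d)/d\to\infty.\end{cases}
$$

The guaranteed fraction of the Holevo bound thus passes from one half to one as $m$ crosses the scale $d/\log d$.

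## 4 Application

At $m=1$, the minimizing ensemble for $\mathbf 1/d$ is the Scrooge ensemble, which here is the Haar measure [1]. Its symmetry can be exploited by longer words.

**Proposition 4.1.** *The Haar ensemble satisfies $I_m\geqslant\log\min(m,d)-C$. Hence it does not attain $\mathsf Q^{[m]}(\mathbf 1/d)$ when $m$ is sufficiently large and $d>mL^5$.*

Both $\mathsf S$ and $\mathsf Q$ are Schur concave and subadditive; the subadditivity of $\mathsf Q$ is a main result of [4]. Neither property holds throughout the operational interpolation between them.

**Corollary 4.2.** *For every sufficiently large $m$, the function $\mathsf Q^{[m]}$ is neither Schur concave nor subadditive. In a suitable dimension, every Schur-concave function differs from it by at least $\frac15\log m-C$ at some state.*

In particular, no member of the Nichols–Wootters family approximates $\mathsf Q^{[m]}$ on all states to within a universal constant.

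## 5 Proofs of main results

We first prove a packing lemma that preserves letter frequencies. Sections 5.2 and 5.3 then give the general lower and upper bounds. The statements of Sections 3 and 4 are deduced from them in order.

### 5.1 Packing at prescribed frequencies

**Lemma 5.1.** *Let $X$ respect $\mathcal E$, and let $Z$ be a finite random variable on the same probability space. Suppose that the conditional law of each letter given $Z=z$ always belongs to a fixed list of $n_0$ measures. Put $\varrho_z=\mathbb E[\Psi_X\Psi_X^\dagger\mid Z=z]$. Suppose that operators $0\leqslant T_z\leqslant\mathbf 1$ satisfy*

$$\mathbb E\operatorname{Tr}\varrho_ZT_Z\geqslant1-\epsilon,\qquad\operatorname{Tr}[(\mathbb E\varrho_Z)(\mathbb ET_Z)]\leqslant e^{-R},\qquad e^R\geqslant m^5n_0 .$$

*Then $mI_m(\mathcal E)\geqslant(1-2\epsilon-5/m)R-\log(2m)$.*

*Proof.* Draw $n_1=\lceil e^R/m\rceil$ independent copies $Z_a$ of $Z$. To send a uniform message $a$, sample the word conditionally on $Z=Z_a$. By (T1), the expected decoding error is at most $2\epsilon+4/m$.

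The average letter law $\mathcal E'$ of this code is a mixture of the $n_0$ listed measures. Its weights are the average of $n_1$ independent probability vectors, whose common expectation produces $\mathcal E$. By Cauchy–Schwarz, the expected total variation distance from $\mathcal E'$ to $\mathcal E$ is at most $\sqrt{n_0/n_1}\leqslant m^{-2}$. Fix a code whose error plus $m$ times this distance is at most $2\epsilon+5/m$.

Pass each letter through the kernel of a maximal coupling from $\mathcal E'$ to $\mathcal E$. The new word respects $\mathcal E$ exactly, and its decoding error is at most $2\epsilon+5/m$. Fano's inequality and data processing give the claim. ∎

### 5.2 Coding in the pattern of repetitions

Given a threshold $\tau$, write $\mathbb C^d=\mathcal H\oplus\mathcal T$, where the *head* $\mathcal H$ is spanned by the $|i\rangle$ with $\lambda_i\geqslant\tau$. We call $\mathcal T$ the *tail* and write $\rho=\rho_{\mathcal H}\oplus\rho_{\mathcal T}$.

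**Proposition 5.2.** *Let $\tau=(\log m)/m$, and let $n\in[\sqrt m,m]$ be an integer. Put $s=\mathsf T_n(\rho_{\mathcal H})$ and $w=\operatorname{Tr}\rho_{\mathcal T}$. Every ensemble with mean $\rho$ satisfies*
$$I_m(\mathcal E)\geqslant s+w\log(m/n)-C.$$

*Proof.* Since $s+w\log(m/n)\leqslant\log m$, we may assume that $m$ is large.

*The word.* Draw independent letters $\psi_a=h_a\oplus t_a$, $a\in[n]$, from $\mathcal E$, and an independent uniform string $x\in[n]^m$. The word $X=(\psi_{x_1},\dots,\psi_{x_m})$ respects $\mathcal E$.

Round the real and imaginary parts of the coordinates of $h_a$ toward zero, to multiples of $m^{-3}$. The resulting vector $u_a$ satisfies $\|u_a\|\leqslant\|h_a\|$ and $\|u_a-h_a\|\leqslant m^{-2}$. Since $\dim\mathcal H\leqslant m/\log m$, it takes at most $e^{8m}$ values. We apply Lemma 5.1 with $Z=(x,u_1,\dots,u_n)$ and $n_0\leqslant e^{8m}$.

*The sampled alphabet.* Put $A=\frac1n\sum_au_au_a^\dagger$ and $B=\frac1n\sum_at_at_a^\dagger$. We claim that, except with probability $3e^{-n/(2\log^2m)}$,

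$$\mathsf T_n(A)\geqslant s-3,\qquad\operatorname{Tr}B\log_+(\sqrt mB)\leqslant3,\qquad\operatorname{Tr}B\geqslant w-\frac1{2\log m}.\tag{5.1}$$

Let $A_0=\frac1n\sum_ah_ah_a^\dagger$ and $\Sigma=\rho_{\mathcal H}+\mathbf 1/n$ on $\mathcal H$. Expanding in the two eigenbases and using $\log y\leqslant y-1$ gives
$$\operatorname{Tr}A_0(\log A_0-\log\Sigma)\leqslant\operatorname{Tr}A_0^2\Sigma^{-1}-\operatorname{Tr}A_0 .$$
The right side has nonpositive expectation, because $\mathbb EA_0^2\leqslant\rho_{\mathcal H}^2+\rho_{\mathcal H}/n$. Hence $\mathbb E[-\operatorname{Tr}A_0\log A_0]\geqslant-\operatorname{Tr}\rho_{\mathcal H}\log\Sigma\geqslant s-\log2$. As $A_0$ has rank at most $n$, truncation costs at most $1/e$, so $\mathbb E\,\mathsf T_n(A_0)\geqslant s-1.1$. For the tail,
$$\mathbb E\operatorname{Tr}B\log_+(\sqrt mB)\leqslant\sqrt m\,\mathbb E\operatorname{Tr}B^2\leqslant\sqrt m(\tau+1/n)\leqslant2.$$

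Both functionals are traces of $(\log m)$-Lipschitz functions, so they are $(\log m)$-Lipschitz in trace norm. Replacing one letter changes $A_0$ and $B$ by at most $2/n$ in trace norm, and changes $\operatorname{Tr}B$ by at most $1/n$. Now (T2) and $\|A-A_0\|_1\leqslant2m^{-2}$ give (5.1).

*The test.* Decompose $(\mathbb C^d)^{\otimes m}$ into the sectors $\mathcal H^{\otimes J}\otimes\mathcal T^{\otimes J^c}$, $J\subseteq[m]$. For each $J$ put $\ell=|J^c|$ and define:

- $v_J=\bigotimes_{j\in J}u_{x_j}$;
- $\Pi_J$, the spectral projector of $A^{\otimes J}$ for eigenvalues at most $e^{-m(s-4)}$;
- $\Lambda_J$, the sum of the $\Lambda^\nu$ on $\mathcal T^{\otimes J^c}$ with $f^\nu\geqslant e^{-8m}m^{\ell/2}$;
- $P_J$, the projector onto the vectors fixed by all permutations of $J^c$ that preserve $x|_{J^c}$.

The projectors $P_J$ and $\Lambda_J$ commute. Set

$$T_Z=\bigoplus_J\frac{\Pi_Jv_Jv_J^\dagger\Pi_J}{\|v_J\|^2}\otimes P_J\Lambda_J,$$

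keeping only the sectors with $\|v_J\|^2\geqslant4^{-m}$ and $\ell\geqslant wm-m/\log m$. This operator depends only on $Z$, and $0\leqslant T_Z\leqslant\mathbf 1$.

*False acceptance.* Average over $x$, whose restrictions to $J$ and $J^c$ are independent. The head factor averages to at most $4^m\Pi_JA^{\otimes J}\Pi_J\leqslant4^me^{-m(s-4)}\mathbf 1$.

The average of $P_J$ is central in the group algebra, so it is a scalar on each isotypic component. By Frobenius reciprocity, the trace of $P_J$ in the representation $\nu$ is the multiplicity of $\nu$ in the permutation module on the orbit of $x|_{J^c}$. That module has dimension at most $n^\ell$, so the scalar is at most $n^\ell/(f^\nu)^2$. Thus the tail factor averages to at most $e^{16m}(n/m)^\ell\leqslant e^{17m}(n/m)^{wm}$. Altogether,

$$\mathbb ET_Z\leqslant e^{-R}\mathbf 1,\qquad R=m\big(s+w\log(m/n)-23\big).$$

*Correct acceptance.* Fix an alphabet satisfying (5.1). The vector $\tilde\Psi=\bigotimes_j(u_{x_j}\oplus t_{x_j})$ is within $1/m$ of $\Psi_X$, and its tail factor in each sector is fixed by $P_J$. Sectors with $\|v_J\|^2<4^{-m}$ have total weight at most $2^{-m}$. Using $1-y^2z\leqslant2(1-y)+(1-z)$ on $[0,1]^2$ and averaging over $x$, we obtain

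$$\mathbb E_x\langle\tilde\Psi,(\mathbf 1-T_Z)\tilde\Psi\rangle\leqslant2^{-m}+\operatorname{Tr}\Big[(A\oplus B)^{\otimes m}\bigoplus_J\big(\chi_J+2(\mathbf 1-\Pi_J)+(\mathbf 1-\Lambda_J)\big)\Big],$$

where $\chi_J$ is the indicator of $\ell<wm-m/\log m$.

Regard $(A\oplus B)^{\otimes m}$ as $m$ independent draws of an eigenvalue $\mu$, each taken with probability $\mu$. Assign any missing probability to a dummy outcome that contributes to none of the statistics below. By (5.1) and (T2), each of the events
$$\ell<wm-\frac m{\log m},\qquad\sum_{j\in J}\log\min(1/\mu_j,n)<m(s-4),\qquad\sum_{j\in J^c}\log_+(\sqrt m\,\mu_j)>4m$$
has probability at most $e^{-m/(2\log^2m)}$. The first two control the terms $\chi_J$ and $\mathbf 1-\Pi_J$.

Outside the third event, $B^{\otimes\ell}\leqslant e^{4m}\bar B^{\otimes\ell}$ with $\bar B=\min(B,m^{-1/2})$. Apply (T6) with $z=m/2$, and use $(1-y)^{-1}\leqslant e^{2y}$ for $0\leqslant y\leqslant\frac12$. This gives $(m/2)^\ell s_\nu(\bar B)^2\leqslant e^m$, so $s_\nu(\bar B)\leqslant e^mm^{-\ell/2}$. There are at most $4^m$ pairs $(J,\nu)$. The omitted diagrams therefore contribute at most $4^me^{4m}e^{-8m}e^m\leqslant e^{-m}$.

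Replacing $\tilde\Psi$ by $\Psi_X$ costs at most $2/m$. Hence $\epsilon\leqslant5/m$ for large $m$. If $R<9m$, the proposition is trivial. Otherwise $e^R\geqslant m^5n_0$, and Lemma 5.1 applies. ∎

### 5.3 An ensemble that resists all correlations

Fix parameters
$$0<\tau\leqslant\frac1{320\,mL},\qquad0<\theta\leqslant\frac1{\log(e/\tau)},$$
and let $\mathcal H,\mathcal T$ refer to this $\tau$. For $b\in[m]$, define the *cost*

$$
c_b(i)=\begin{cases}\lceil\log\min(1/\lambda_i,\,m/b)\rceil,&\lambda_i\geqslant L/m,\\ \lceil\log(1/\tau)\rceil,&\tau\leqslant\lambda_i<L/m,\\ \lceil\log\min(b,\,m/b)\rceil,&\lambda_i<\tau.\end{cases}\tag{5.2}
$$

We also regard $c_b$ as a diagonal operator, and note that $0\leqslant\theta c_b\leqslant1$. Put $\bar c=\max_b\operatorname{Tr}\rho c_b$ and $\omega=\max_{b,i,i'}|c_b(i)-c_b(i')|$.

**Proposition 5.3.** *There is a finite ensemble $\mathcal E$ with mean $\rho$ such that*
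$$I_m(\mathcal E)\leqslant\bar c+C\big(1+\theta\omega^2+\sqrt{\tau mL}/\theta\big).$$

#### 5.3.1 Gaussian words and a reference state

For $a\in\mathbb Z_d$, let $h_a=\sum_{\lambda_i\geqslant\tau}\sqrt{\lambda_i}\,e^{2\pi\mathrm iai/d}|i\rangle$. Our unnormalized letters have the form $\phi=h_a+\rho_{\mathcal T}^{1/2}g$ with $g\in\mathcal T$. The norm $\|\phi\|$ is $\sqrt\tau$-Lipschitz in $g$. For standard Gaussian $g$ we have $\mathbb E\|\phi\|^2=1$, so (T3) and $y\leqslant e^{y-1}$ give

$$\mathbb E\|\phi\|^{v}\leqslant e^{v^2\tau/4}\qquad(v\geqslant0).\tag{5.3}$$

A *profile* is a partition of $[m]$ into blocks, with a label in $\mathbb Z_d$ attached to each block. There are at most $(md)^m$ profiles. Fix one, with block sizes $b_1,\dots,b_n$. Let $x_j$ be the block containing $j$, and write $b(j)=b_{x_j}$.

For $G=(g_1,\dots,g_n)\in\mathcal T^n$, put $t_j=\rho_{\mathcal T}^{1/2}g_{x_j}$. Let $\phi_j$ be $t_j$ plus the head vector given by the label of block $x_j$, and let $\Psi(G)=\bigotimes_j\phi_j$.

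Let $K=\sum_jc_{b(j)}$, with the $j$-th term acting on the $j$-th factor, and let $E_r$ be its spectral projectors. By (5.2) there are at most $(m+1)(m\lceil\log m\rceil+1)\leqslant C^m$ of them. For $S\subseteq[m]$, define

$$\Omega_{S,r}(G)=E_r\Big(\rho_{\mathcal T}^{\otimes S}\otimes\bigotimes_{j\notin S}\phi_j\phi_j^\dagger\Big)E_r .$$

Expectations of functions of $G$ are taken over independent standard Gaussian vectors.

**Lemma 5.4.** *There is one state $\sigma\geqslant\mathbf 1/(2d^m)$ such that, for all profiles and all $S,r$,*
$$\mathbb E\,\Omega_{S,r}\leqslant C^me^r\sigma,\qquad\mathbb E(\operatorname{Tr}\Omega_{S,r})^2\leqslant e^{4m}.$$

*Proof.* The second bound follows by applying (5.3) to each block, since $\tau m\leqslant1$.

Write $\phi_j=h_j'+h_j''+t_j$, where $h_j'$ consists of the coordinates with $L/m\leqslant\lambda_i<b(j)/m$. Thus $h_j'=0$ unless $b(j)>L$. We have $\phi_j\phi_j^\dagger\leqslant3(h_j'h_j'^\dagger+h_j''h_j''^\dagger+t_jt_j^\dagger)$. At the price of a factor $9^m$, it suffices to bound one term of the resulting expansion.

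In this term, let $J_1$ and $J_2$ be the positions carrying $h'_j$ and $h''_j$. Let $J_3$ and $J_4$ be the positions carrying $t_j$ with $b(j)>\sqrt m$ and $b(j)\leqslant\sqrt m$, respectively.

Every factor outside $J_2$ is supported in one eigenspace of its cost, so $E_r$ acts only on the factors in $J_2$. There the cost of $|i\rangle$ is at least $\log(1/\lambda_i)$. After projection, these factors form a vector of norm at most one, in a spectral subspace where $\rho^{\otimes J_2}\geqslant e^{-r'}$, with
$$r'=r-\sum_{j\in J_1\cup J_3}\log\frac m{b(j)}-\sum_{j\in J_4}\log b(j).$$
Their contribution is therefore at most $e^{r'}\rho^{\otimes J_2}$.

If $\ell$ positions of a block of size $b$ lie in $J_4$, Wick's formula gives
$$\mathbb E(tt^\dagger)^{\otimes\ell}=\ell!\,P_{\rm sym}\rho_{\mathcal T}^{\otimes\ell}\leqslant b^\ell\rho^{\otimes\ell},$$
where $P_{\rm sym}$ projects onto the symmetric subspace. Different blocks are independent, and $\rho_{\mathcal T}\leqslant\rho$. The expectation of our term is thus at most

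$$e^r\prod_{j\in J_1\cup J_3}\frac{b(j)}m\;\Xi,\qquad\Xi=\bigotimes_{j\in J_1}h_j'h_j'^\dagger\otimes\Big(\mathbb E\bigotimes_{j\in J_3}t_jt_j^\dagger\Big)\otimes\rho^{\otimes(J_1\cup J_3)^c}.\tag{5.4}$$

We now choose the data that determine $\Xi$ at random:

1. the list of block sizes, uniformly among the $2^{m-1}$ compositions of $m$;
2. the labels of the blocks of size greater than $L$, uniformly among at most $d^{m/L}\leqslant e^m$ choices;
3. the disjoint sets $J_1,J_3$, uniformly among $3^m$ choices;
4. for each $j\in J_1\cup J_3$, a block $x_j$, taking block $a$ with probability $b_a/m$.

Every resulting $\Xi$ has trace at most $e^m$, by (5.3). Let $\sigma_0$ be the average of $e^{-m}\Xi$. The data in (5.4) occur with probability at least $(6e)^{-m}\prod_{j\in J_1\cup J_3}(b(j)/m)$. Hence the bound in (5.4) is at most $(6e^2)^me^r\sigma_0$. Take $\sigma=\frac12\sigma_0+(1-\frac12\operatorname{Tr}\sigma_0)\mathbf 1/d^m$. ∎

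#### 5.3.2 A Lipschitz bound on the measured information

For a POVM $(M_y)$ with nonzero elements, put
$$q_y=\operatorname{Tr}\sigma M_y,\qquad W_0=\sum_y\frac{M_y\otimes M_y}{q_y}.$$
Then $\operatorname{Tr}W_0\leqslant2d^{2m}$. Round the $d^{4m}$ real parameters of the Hermitian matrix $W_0$ to the nearest multiples of $1/(2d^{2m})$, and add $\mathbf 1$. The result $W$ satisfies $W_0\leqslant W\leqslant W_0+2\cdot\mathbf 1$. Over all POVMs, $W$ takes at most $(9d^{4m})^{d^{4m}}$ values.

Let $P_G$ be the outcome distribution for the state $\Psi(G)/\|\Psi(G)\|$, and let $D$ denote relative entropy.

**Lemma 5.5.** *There is a function $F$ on $\mathcal T^n$, depending only on the profile and on $W$, with the following properties.*

1. *It is Lipschitz in $g_a$ with constant $12b_a\sqrt\tau/\theta$.*
2. *$\mathbb EF\leqslant m\bar c+Cm(1+\theta\omega^2+\sqrt\tau/\theta)$.*
3. *If $\delta\leqslant\frac12$ and all $\|\phi_j\|\geqslant1-\delta$, then $D(P_G\|q)\leqslant F(G)+8m\delta/\theta$.*

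*Proof.* Put $\beta=\theta/(4(1-\theta))$ and define

$$U(G)=1+\sum_{S,r}\big(e^{-r}\operatorname{Tr}W\Omega_{S,r}(G)^{\otimes2}\big)^{1/4},\qquad\Gamma(G)=4\log U(G)+\frac1\beta\sum_j\log_+\|e^{\beta c_{b(j)}}\phi_j\|,$$

$$F(G)=\inf_{G'}\Big[\Gamma(G')+\frac{12\sqrt\tau}\theta\sum_ab_a\|g_a-g_a'\|\Big].$$

Then $0\leqslant F\leqslant\Gamma$, and property 1 holds.

*Property 2.* The quantity $\operatorname{Tr}M_y\Omega_{S,r}$ is the squared Hilbert–Schmidt norm of a polynomial of degree at most $m$ in $G$. By (T4) and Lemma 5.4,
$$\mathbb E\operatorname{Tr}W_0\Omega_{S,r}^{\otimes2}\leqslant9^m\sum_y\frac{(\operatorname{Tr}M_y\mathbb E\Omega_{S,r})^2}{q_y}\leqslant C^me^r\operatorname{Tr}\mathbb E\Omega_{S,r}\leqslant C^me^r .$$
Passing from $W_0$ to $W$ adds at most $2e^{4m}$. Hence $\mathbb EU\leqslant C^m$ and $\mathbb E\log U\leqslant Cm$.

Next let $V=\|e^{\beta c_{b(j)}}\phi_j\|$ and $v^2=\mathbb EV^2=\sum_i\lambda_ie^{2\beta c_{b(j)}(i)}\geqslant1$. We have $\log_+V\leqslant\log v+(V-\mathbb EV)_+$. By (T3), the last term has expectation at most $C\sqrt\tau$. By (T2), $\beta^{-1}\log v\leqslant\bar c+\beta\omega^2/4$. Summing over $j$ proves property 2.

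*Property 3.* For a vector $\zeta$, let $\|\zeta\|_{(p)}$ be the $L^p(q)$ norm of $y\mapsto M_y^{1/2}\zeta/\sqrt{q_y}$. Then $\|\zeta\|_{(2)}=\|\zeta\|$ and $\|\zeta\|_{(4)}^4=\operatorname{Tr}W_0(\zeta\zeta^\dagger)^{\otimes2}$. Take $p=4/(2-\theta)$. Relative entropy is at most the Rényi divergence of order $p/2$, so

$$D(P_G\|q)\leqslant\frac4\theta\log\frac{\|\Psi(G)\|_{(p)}}{\|\Psi(G)\|}\leqslant\frac4\theta\log\|\Psi(G)\|_{(p)}+\frac{8m\delta}\theta.\tag{5.5}$$

Applying (T5) to $z\mapsto e^{(\theta-z)K/(4(1-\theta))}\zeta$ gives

$$\|\zeta\|_{(p)}\leqslant\|e^{\beta K}\zeta\|^{1-\theta}\Big(\sum_re^{-r/4}\|E_r\zeta\|_{(4)}\Big)^\theta.\tag{5.6}$$

Fix any $G'$, with letters $\phi_j'$, and put $u_j=g_{x_j}-g'_{x_j}$. Then
$$\Psi(G)=\sum_S\zeta_S,\qquad\zeta_S=\bigotimes_{j\in S}\rho_{\mathcal T}^{1/2}u_j\otimes\bigotimes_{j\notin S}\phi_j'.$$
Since $u_ju_j^\dagger\leqslant\|u_j\|^2\mathbf 1$, we have $E_r\zeta_S\zeta_S^\dagger E_r\leqslant\big(\prod_{j\in S}\|u_j\|^2\big)\Omega_{S,r}(G')$. For $\zeta=\zeta_S$, the sum in (5.6) is therefore at most $U(G')\prod_{j\in S}\|u_j\|$.

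The norm $\|e^{\beta K}\zeta_S\|$ is a product over positions, and
$$\|e^{\beta c_{b(j)}}\rho_{\mathcal T}^{1/2}u_j\|^{1-\theta}\|u_j\|^\theta\leqslant e^{1/4}\tau^{(1-\theta)/2}\|u_j\|\leqslant3\sqrt\tau\|u_j\|.$$
Summing over $S$ yields

$$\|\Psi(G)\|_{(p)}\leqslant U(G')^\theta\prod_j\Big(\|e^{\beta c_{b(j)}}\phi_j'\|^{1-\theta}+3\sqrt\tau\|u_j\|\Big).$$

Insert this in (5.5), use $\log(y+z)\leqslant\log_+y+z$, and take the infimum over $G'$. ∎

#### 5.3.3 Adversarial selection from a Gaussian sample

The sender chooses words after seeing the ensemble. The next lemma controls all such choices, outside a small set of letters.

**Lemma 5.6.** *Let $\xi_1,\dots,\xi_N$, $N\geqslant3$, be independent standard complex Gaussian vectors. Let $\mathcal F$ be a finite family of real functions of at most $m$ vectors, each Lipschitz in every argument. Write $\operatorname{Lip}F$ for the sum of these Lipschitz constants, and let $s\geqslant\log(4m|\mathcal F|)$ be an integer. With probability at least $3/4$, each $F\in\mathcal F$ has an exceptional set of at most $m^2s$ indices such that*

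$$F(\xi_{a_1},\dots,\xi_{a_n})\leqslant\mathbb EF+\sqrt{2\log N}\,\operatorname{Lip}F$$

*for all distinct $a_1,\dots,a_n$ outside that set.*

*Proof.* Discard arguments on which $F$ does not depend, and order the rest so that their Lipschitz constants satisfy $\kappa_1\geqslant\dots\geqslant\kappa_n>0$. Put $\kappa_{n+1}=0$. For independent Gaussian arguments, let $F_r=\mathbb E[F\mid g_1,\dots,g_r]$ and
$$V_r(g_1,\dots,g_r)=\sum_{a\leqslant r}\frac{F_a-F_{a-1}}{\kappa_a}.$$
Applying (T3) conditionally to each increment gives $\Pr(V_r>r\sqrt{2\log N})\leqslant N^{-2r}$.

Call an $r$-tuple of distinct indices *bad* if $V_r$ exceeds this level at the corresponding sample vectors. Disjoint tuples are independent. The probability that there are $s$ pairwise disjoint bad $r$-tuples is therefore at most $(N^rN^{-2r})^s\leqslant e^{-s}$. With probability at least $3/4$, this happens for no $F$ and no $r$.

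For each $r$, take a maximal disjoint family of bad $r$-tuples. The union of these families has at most $m^2s$ indices and meets every bad tuple. A tuple avoiding this union has no bad prefix, and summation by parts gives

$$F-\mathbb EF=\sum_r(\kappa_r-\kappa_{r+1})V_r\leqslant\sqrt{2\log N}\sum_r(\kappa_r-\kappa_{r+1})\,r=\sqrt{2\log N}\operatorname{Lip}F.\qquad∎$$

#### 5.3.4 Proof of Proposition 5.3

Take $N=(3md)^{20m}$, so that $\log N=20mL$. Put $\delta=2\sqrt{\tau\log N}\leqslant\frac12$ and $\eta=4d/\sqrt N$. For $a\in[N]$, let
$$\varphi_a=h_{a\bmod d}+\rho_{\mathcal T}^{1/2}\xi_a .$$

Write $\varphi_a=\rho^{1/2}z_a$, where $z_a$ has roots of unity as head coordinates and $\xi_a$ as tail. Since $d$ divides $N$, the matrix $\frac1N\sum_az_az_a^\dagger-\mathbf 1$ has centered entries of variance at most $1/N$. By Markov's inequality, with probability at least $15/16$,
$$(1-\eta)\rho\leqslant\frac1N\sum_a\varphi_a\varphi_a^\dagger\leqslant(1+\eta)\rho.$$
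By (T3), $1-\tau/2\leqslant\mathbb E\|\varphi_a\|\leqslant1$, and all $\big|\|\varphi_a\|-1\big|\leqslant\delta$ except with probability $2/N$.

Let $\mathcal F$ consist of the functions of Lemma 5.5, for all profiles and all $W$. The counts above allow $s=(3md)^{5m}$ in Lemma 5.6. Fix a sample for which the conclusion of that lemma and the two preceding properties all hold.

*The ensemble.* Give $\varphi_a/\|\varphi_a\|$ the probability $\|\varphi_a\|^2/((1+\eta)N)$, which is at most $3/N$. The remaining part of $\rho$ is positive and has trace at most $2\eta$. Add its eigenvectors as *correction letters*, weighted by its eigenvalues. The resulting ensemble $\mathcal E$ has mean exactly $\rho$. If some letters coincide, we assign indices to them at random according to their weights.

*The bound.* Fix a POVM, and with it $W$. Over all profiles, the exceptional sets for this $W$ contain at most $(md)^mm^2s\leqslant(3md)^{6m}$ indices. These letters and the correction letters have total probability at most $3(3md)^{-14m}+2\eta\leqslant1/(md)$.

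Let $X$ be any word respecting $\mathcal E$. It contains one of these letters with probability at most $1/d$. For such a word we use the general bound $D(P_X\|q)\leqslant\log(2d^m)$, which contributes at most $m$ to the expectation.

Any other word determines a profile: its blocks collect equal indices, and its labels are the indices modulo $d$. Lemmas 5.5 and 5.6 give

$$D(P_X\|q)\leqslant\mathbb EF+\frac{12m\sqrt{2\tau\log N}}\theta+\frac{8m\delta}\theta\leqslant m\bar c+Cm\big(1+\theta\omega^2+\sqrt{\tau mL}/\theta\big).$$

Since $I(X:Y)\leqslant\mathbb E\,D(P_X\|q)$, the proposition follows. ∎

### 5.4 Proofs of the results of Section 3

#### 5.4.1 Proof of Theorem 3.1

For the lower bound, apply Proposition 5.2 with the maximizing $n$ rounded up. Rounding costs at most $\log2$. Moving the threshold from $(\log m)/m$ to $1/m$ costs at most $\Delta_m(\rho)\log m$.

For the upper bound, we may assume $L^4\geqslant320$, since otherwise $d$ is bounded. Take $\tau=1/(mL^5)$ and $\theta=1/(7L^2)$ in Proposition 5.3. Since $\omega\leqslant\log(e/\tau)\leqslant7L$, we obtain

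$$\mathsf Q^{[m]}(\rho)\leqslant\bar c+C.\tag{5.7}$$

Given $b$, put $n=\max(m/b,\sqrt m)$. Then $m/b\leqslant n$ and $\min(b,m/b)\leqslant m/n$. Comparing (5.2) with the definition of $\Phi_m$ gives $\bar c\leqslant\Phi_m(\rho)+\Delta_m(\rho)\log(mL^5)+1$. ∎

#### 5.4.2 Proof of Theorem 3.2

Proposition 5.2 with $n=\lceil\sqrt m\rceil$ gives

$$\mathsf Q^{[m]}(\rho)\geqslant\mathsf T_{\sqrt m}(\rho)-C.\tag{5.8}$$

Every cost entering (5.7) is at most $\log\min(1/\lambda_i,m)+6\log L+1$. Hence $\mathsf Q^{[m]}\leqslant\mathsf T_m+6\log L+C$. Lemma 2.1 now yields (3.1) and the statement about $\mathsf S_k^{(d)}$.

The upper bound in (3.2) follows from (5.8) and $\mathsf T_{1/\alpha}\leqslant\mathsf T_{\sqrt m}+\log_+(1/(\alpha\sqrt m))$. For the lower bound, a pure state shows that the supremum is nonnegative. For sufficiently large $d$, the state $\mathbf 1/d$ has $\mathsf R_\alpha\geqslant\log(1/\alpha)-3$, while Theorem 3.1 gives $\mathsf Q^{[m]}\leqslant\frac12\log m+C$. ∎

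#### 5.4.3 Proof of Proposition 3.3

Take the two equiprobable letters $\sqrt{1-\epsilon}\,|1\rangle\pm\sqrt\epsilon\,|2\rangle$, with $\epsilon<\frac12$. Any two word vectors have squared distance at most $4m\epsilon$. Fix a POVM, and let $q$ be the uniform mixture of the $2^m$ outcome laws $P_x$. Then $P_x\leqslant2^mq$, and convexity gives $\sum_y(\sqrt{P_x}-\sqrt q)^2\leqslant4m\epsilon$. Thus
$$D(P_x\|q)\leqslant\sum_y\frac{(P_x-q)^2}q\leqslant2^{m+4}m\epsilon,$$
and $I_m\leqslant2^{m+4}\epsilon$. On the other hand, $\mathsf R_\alpha=(1-\alpha)\mathsf S+\alpha\mathsf Q\geqslant(1-\alpha)\epsilon\log(1/\epsilon)$. Take $\epsilon$ small. ∎

#### 5.4.4 Proof of Theorem 3.4

Suppose $(m\log d)/d\to0$. The lower bound is (5.8). For large $d$, Proposition 5.3 applies with $\tau=2/d$ and $\theta=1/\log(e/\tau)$. All eigenvalues lie in the tail, so $\omega=0$ and $\bar c\leqslant\frac12\log m+1$. Therefore
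$$\mathsf Q^{[m]}(\mathbf 1/d)\leqslant\tfrac12\log m+C+C\sqrt{(m\log d)/d}\;\log d.$$

Now suppose $(m\log d)/d\to\infty$. Fix $0<\delta<\frac12$ and any ensemble with mean $\mathbf 1/d$. Choose a $\delta$-net of the unit sphere with $n_0\leqslant(3/\delta)^{2d}$ points. Draw $m$ independent letters, and let $Z=(u_1,\dots,u_m)$ list their nearest net points.

Let $T_Z$ project onto the event that at most $2\delta^2m$ of the commuting projectors $\mathbf 1-u_ju_j^\dagger$ take the value one. Each does so with probability at most $\delta^2$, so (T2) gives $\epsilon\leqslant e^{-2\delta^4m}$. Also $\operatorname{Tr}T_Z\leqslant2^md^{2\delta^2m}$ and $\mathbb E\varrho_Z=\mathbf 1/d^m$. We may therefore take $R=m((1-2\delta^2)\log d-\log2)$ in Lemma 5.1, and the condition $e^R\geqslant m^5n_0$ holds eventually.

This gives $I_m\geqslant(1-2\delta^2-o(1))\log d$, uniformly in the ensemble. Let $\delta\to0$. The matching upper bound is Holevo's. ∎

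### 5.5 Proofs for the application

#### 5.5.1 Proof of Proposition 4.1

Let $\psi$ be Haar distributed, and let $Z=(U_1,\dots,U_m)$ consist of independent uniform Weyl–Heisenberg unitaries. Send $(U_1\psi,\dots,U_m\psi)$. Given $Z$, every letter is Haar distributed, so $n_0=1$.

Let $T_Z$ be $P_{\rm sym}$ conjugated by $\bigotimes_jU_j$. Then $\epsilon=0$ and
$$\mathbb ET_Z=\binom{d+m-1}md^{-m}\,\mathbf 1\leqslant\Big(\frac{e(m+d)}{md}\Big)^m\mathbf 1 .$$
We may take $R=m(\log\min(m,d)-2)$. The claimed bound is trivial if $R<5m$, and otherwise follows from Lemma 5.1. The last assertion follows from Theorem 3.1. ∎

#### 5.5.2 Proof of Corollary 4.2

Let $s=\lceil m^{1/10}\rceil$ and $A=A_1A_2$. Let $\rho_{AB}$ be maximally mixed on $A_1=\mathbb C^{s^9}$, tensored with a maximally entangled state of Schmidt rank $s^2$ on $A_2B$. The spectra of $\rho_{AB}$, $\rho_A$ and $\rho_B$ are flat, of ranks $s^9$, $s^{11}$ and $s^2$. For large $m$ all three have $\Delta_m=0$, so Theorem 3.1 gives, up to $O(1)$,
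$$\mathsf Q^{[m]}(\rho_{AB})=0.9\log m,\qquad\mathsf Q^{[m]}(\rho_A)=0.5\log m,\qquad\mathsf Q^{[m]}(\rho_B)=0.2\log m.$$
Subadditivity fails. After zero padding, $\rho_A$ is majorized by $\rho_{AB}$, yet its value is smaller by $0.4\log m-O(1)$. Any Schur-concave function must miss one of the two values by at least half of this amount. ∎

## 6 Concluding remarks

The Nichols–Wootters entropies do bound the information guaranteed by finite joint measurements, up to a universal constant, and the correct scale is $\alpha\asymp m^{-1/2}$. The square root comes from balancing two limits. With $n$ distinct letters, the pattern holds at most $\log n$ nats per position, and repetition makes about $\log(m/n)$ nats per position readable. The guaranteed rate has a jump that no Schur-concave entropy can follow.

Several questions remain open. Theorem 3.1 does not determine the contribution of eigenvalues inside the window, including the shape of the transition in Theorem 3.4. We do not know whether the width of the window must depend on $d$, or whether Proposition 4.1 is sharp. Our errors are additive, so they do not give the rate at which $\mathsf Q^{[m]}(\rho)$ approaches $\mathsf S(\rho)$ for fixed $\rho$. Finally, the upper bounds use both the frequency constraint and the use of one measurement for all words. They do not apply when sender and receiver may follow an unrestricted shared schedule of codes.

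## Appendix A. Proof of Lemma 2.1

By (2.1), both entropies have the form
$$\sum_i\lambda_i\,\mathbb E\big[\mathsf Q(\lambda_{\mathcal I}/p_{\mathcal I})-\log p_{\mathcal I}\big],$$
where $\mathcal I$ is a random set containing $i$. For $\mathsf R_\alpha$, each other index is included independently with probability $\alpha$. For $\mathsf S_k^{(d)}$, the other indices form a uniform $(k-1)$-subset, and we put $\alpha=(k-1)/(d-1)$. The subentropy term lies in $[0,1-\gamma]$.

Since $\mathbb Ep_{\mathcal I}\leqslant2\max(\lambda_i,\alpha)$, Jensen's inequality gives the lower bound $\mathsf T_{1/\alpha}-\log2$.

For the upper bound, fix $\lambda_i>0$ and put $r_i=\sum_{j>i}\lambda_j$. In both sampling models,
$$\mathbb E\prod_{j\in\mathcal I\setminus\{i\}}z_j\leqslant\exp\Big(-\alpha\sum_{j\ne i}(1-z_j)\Big)\qquad(0\leqslant z_j\leqslant1).$$
This follows from independence in the first model and from Maclaurin's inequality in the second. For $j>i$, concavity gives $1-e^{-t\lambda_j}\geqslant(\lambda_j/\lambda_i)(1-e^{-t\lambda_i})$. Substituting $u=1-e^{-t\lambda_i}$, we find

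$$\mathbb E\frac1{p_{\mathcal I}}=\int_0^\infty\mathbb Ee^{-tp_{\mathcal I}}\,dt\leqslant\frac1{\lambda_i}\int_0^1e^{-\alpha r_iu/\lambda_i}\,du\leqslant\frac1{\max(\lambda_i,\alpha r_i)}\leqslant\frac2{\max(\lambda_i,\alpha)\,(\lambda_i+r_i)}.$$

Apply Jensen's inequality again, and use
$$\sum_i\lambda_i\log\frac1{\lambda_i+r_i}\leqslant\int_0^1\log\frac1t\,dt=1.$$
The entropy is at most $\mathsf T_{1/\alpha}+\log2+2-\gamma\leqslant\mathsf T_{1/\alpha}+3$. ∎
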